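# Population Monotonicity in Gaussian Newsvendor Games: A Sharp Threshold and EXPTIME-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retailers who pool inventory can always split the expected cost so that no subgroup wants to leave. A population monotonic allocation scheme (PMAS) asks for more: every coalition allocates exactly its own cost, and nobody's share rises when the coalition grows. Chen, Gao, Hu, and Wang (2019) asked which newsvendor games have a PMAS, whether a general rule can find one, and whether the dual-based scheme can be tested efficiently. We study these questions for multivariate normal demands. The *dependence load* of a game is the largest ratio of a player's total absolute covariance with the others to its own variance. If the load is at most 1/2, a closed-form proportional rule is a PMAS. For every fixed δ > 0, deciding whether a game with load at most 1/2 + δ has a PMAS is EXPTIME-hard. No polynomial-time test therefore exists, and this conclusion needs no unproved hypothesis. In the same class, no polynomial-time rule finds PMAS shares whenever they exist, and the smallest conflicting family of coalitions in an $n$-player game can have size $2^{n^{\Omega(1)}}$. Finally, testing whether the dual-based scheme is a PMAS is coNP-complete, even when the load is at most 1/2.

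**Keywords:** inventory centralization • cooperative games • population monotonicity • computational complexity

## 1. Introduction

Independent grocers, pharmacies, and hardware stores often hold stock through a cooperative, so that one member's slow week offsets another's busy one. These cooperatives recruit over many years. With each application, the incumbents want to know whether their own bills will go up. A cooperative would like a cost-sharing formula under which the answer is always no.

The newsvendor game is the basic model of this situation. Each coalition places one order against its total demand and pays the expected holding and shortage cost. For a fixed membership the theory is well developed. The core is nonempty (Müller et al. 2002), and the dual-based rule gives a core allocation in closed form (Montrucchio and Scarsini 2007, Chen and Zhang 2009). A growing membership calls for a population monotonic allocation scheme, or PMAS (Sprumont 1990).

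Chen et al. (2019) proved that a PMAS exists when demands are independent and log-concave, and showed that it can fail to exist under dependence. They closed with three problems: to characterize the games that have a PMAS, to find generally applicable schemes beyond the dual-based one, and to test the dual-based scheme without checking exponentially many inequalities.

We show that all three programs meet computational limits already for normal demands, and we locate the level of dependence at which existence becomes difficult. For a covariance matrix $(\sigma_{ij})$, the *dependence load* is $\max_i\sum_{j\ne i}|\sigma_{ij}|/\sigma_{ii}$. Our major results for normal demands are as follows.

1. When the load is at most 1/2, a PMAS always exists. Each player pays in proportion to half its own variance plus its positive covariances with the other players. The constant 1/2 is the best possible.

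2. When the load may reach $1/2+\delta$, for any fixed $\delta>0$, deciding whether a PMAS exists is EXPTIME-hard. This is our main result. Unlike NP-hardness, it rules out a polynomial-time characterization unconditionally. The construction also rules out a polynomial-time rule that finds PMAS shares whenever they exist. It yields games without a PMAS in which no conflict appears until $2^{n^{\Omega(1)}}$ coalitions are examined together.

3. Deciding whether the dual-based scheme is a PMAS is coNP-complete, even when the load is at most 1/2 and another PMAS is known to exist.

The hardness results are worst-case statements about schemes that allocate each coalition's cost exactly.

Section 2 reviews related work and Section 3 sets up the model. Sections 4 and 5 treat the two sides of the threshold, and Section 6 discusses what remains open. Proofs are in the appendix.

## 2. Literature Review

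Eppen (1979) computes the cost of pooled normal demands. Hartman et al. (2000) study the associated game, and Müller et al. (2002) establish that its core is nonempty for general demands. A convex game has a PMAS (Sprumont 1990), but newsvendor games need not be convex (Özen et al. 2011).

The closest work is Chen et al. (2019). For normal demands, they obtain a PMAS under independence or permutation symmetry. They also show that the dual-based scheme is a PMAS exactly when each player's correlation with the coalition's demand never rises as the coalition grows. They test this condition in polynomial time for two special covariance structures and leave the general case open.

Normal demands give the standard deviation game of portfolio theory (Colini-Baldeschi et al. 2016), so our results apply to that game as well. A proportional rule is population monotonic when the cost per unit of weight falls as the coalition grows. This familiar observation underlies the scheme of Karsten and Basten (2014) for spare parts, and Blier-Wong and Lauzier (2026) study proportional rules for growing risk-sharing pools. Our contribution on this side is the choice of weights and the sharp threshold.

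For general games, Norde and Reijnierse (2002) describe the games with a PMAS by dual linear inequalities. Xiao and Fang (2021) give an efficiently checkable characterization for matching games. Our main result shows that Gaussian newsvendor games admit none. Population monotonic shares also support group-strategyproof mechanisms (Moulin and Shenker 2001), and Immorlica et al. (2008) bound the fraction of cost that such shares can recover in several combinatorial games.

Deng and Papadimitriou (1994) and Greco et al. (2011) study the complexity of the core, kernel, and bargaining set of compactly described games. Their problems lie in the first two levels of the polynomial hierarchy. We know of no earlier EXPTIME-hardness result for population monotonicity.

Two classical ideas guide our reduction. Linear inequalities can evaluate circuits (Dobkin et al. 1979), and succinct descriptions tend to raise complexity exponentially (Papadimitriou and Yannakakis 1986). The difficulty here is that the constraint matrix of the PMAS problem is fixed. Only its right-hand side can be chosen, and that must come from a covariance matrix.

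## 3. Problem Formulation

There are $n$ players, forming a set $N$. Player $i$ faces demand $X_i$, and all players have unit holding cost $h>0$ and unit shortage cost $p>0$. With $X_S=\sum_{i\in S}X_i$, the cost of coalition $S$ is
$$c(S)=\min_{q\ge0}E\left[h(q-X_S)^++p(X_S-q)^+\right].$$

In a *Gaussian newsvendor game*, demands are jointly normal with a positive definite covariance matrix $\Sigma=(\sigma_{ij})$. As usual, the means are large enough that the constraint $q\ge0$ is inactive. Then $c(S)$ is a constant, depending only on $p$ and $h$, times the standard deviation of $X_S$ (Eppen 1979). We choose the monetary unit so that
$$c(S)=\sqrt{Q(S)},\qquad Q(S)=\sum_{i,j\in S}\sigma_{ij}.$$
All our results for these games thus hold for every $p$ and $h$. In computational statements, the input is a rational matrix $\Sigma$.

An allocation scheme $(l_{i,S})_{i\in S\subseteq N}$ is a PMAS if
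$$\sum_{i\in S}l_{i,S}=c(S)\quad\text{for all }S\subseteq N,\tag{1}$$
$$l_{i,S}\ge l_{i,T}\quad\text{for all }i\in S\subseteq T\subseteq N.\tag{2}$$
For normal demands, the dual-based scheme is
$$l_{i,S}=\frac{\sum_{j\in S}\sigma_{ij}}{\sqrt{Q(S)}}.\tag{3}$$

**Definition 1.** The *dependence load* of the game is
$$r(\Sigma)=\max_{i\in N}\frac{1}{\sigma_{ii}}\sum_{j\ne i}|\sigma_{ij}|.$$

With equal variances, the load is the largest total absolute correlation of one player with the rest.

EXPTIME is the class of problems solvable in time $2^{\mathrm{poly}(\text{input length})}$. It strictly contains P, by the time hierarchy theorem (Hartmanis and Stearns 1965). Hardness is under polynomial-time many-one reductions.

## 4. Weakly Dependent Demands

We begin with the games in which existence is guaranteed.

**Proposition 1.** *Consider a Gaussian newsvendor game with $r(\Sigma)\le1/2$, and let $w_i=\sigma_{ii}/2+\sum_{j\ne i}\sigma_{ij}^+$. Then*
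$$l_{i,S}=\frac{w_i}{\sum_{j\in S}w_j}\,c(S)$$
*is a PMAS.*

The weight $w_i$ is half the largest variance that player $i$ can add to any coalition. The proof shows that a coalition's variance is at least its total weight. An entrant then raises the cost by a smaller factor than it raises the weight.

The dual-based scheme does not share this guarantee.

**Example 1.** Players 1 and 2 have unit variances and correlation 1/4. Player 3 is independent of them and has variance 2. The load is 1/4. When player 2 joins $\{1,3\}$, the dual-based share of player 1 rises from 0.577 to 0.589. Under Proposition 1, the share falls from 0.742 to 0.636.

Detecting such failures is hard in general.

**Proposition 2.** *Deciding whether the dual-based scheme of a Gaussian newsvendor game is a PMAS is coNP-complete, even when $r(\Sigma)\le1/2$.*

The proof tunes Example 1 so that player 1 is almost indifferent to the entry of player 2. It then adds small players whose covariances encode a graph. They tip the balance exactly when the graph has a large independent set.

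## 5. Demands Beyond the Threshold

We first show that the constant in Proposition 1 cannot be raised.

**Example 2.** There are $M$ mutually independent pairs of players. Variances are 1, and the two members of a pair have correlation $\rho\in(0,1)$, so the load is $\rho$. Let $A_t$ contain the second members of pairs $1,\dots,t$ and the first members of the other pairs. Let $B_t=A_{t-1}\cup A_t$.

Under a PMAS, first members pay no more in $B_t$ than in $A_{t-1}$, and second members pay no more in $B_t$ than in $A_t$. Summing gives
$$\sum_{t=1}^Mc(B_t)\le\sum_{t=0}^Mc(A_t).\tag{4}$$
For $M=2$, this is the inequality behind the four-player counterexample of Chen et al. (2019). Here it reads $M\sqrt{M+1+2\rho}\le(M+1)\sqrt M$, or
$$\rho\le\frac12+\frac1{2M}.$$
Thus every $\rho>1/2$ excludes a PMAS once there are enough pairs.

Our main result says that immediately past this threshold, the existence of a PMAS can encode any exponential-time computation.

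**Proposition 3.** *Fix $\delta>0$. Deciding whether a Gaussian newsvendor game with $r(\Sigma)\le1/2+\delta$ has a PMAS is EXPTIME-hard. This holds even when the entries of $\Sigma$ are integers bounded by a fixed polynomial in $n$. In particular, no polynomial-time algorithm solves this problem.*

The proof starts from Example 2 at its critical correlation. Coalitions with one member from each pair correspond to the vertices of an $M$-dimensional cube. Coalitions with one further player correspond to its edges. Under equal sharing, shares stay constant from a vertex to an incident edge and fall strictly under every other enlargement. After a small perturbation of $\Sigma$, only the constraints between vertices and edges matter.

The perturbation assigns a budget to each edge. We choose these budgets so that many inequalities of type (4) hold with equality. The equalities force the shares of certain players to behave as logical variables. There is one copy of these variables for every tape content of a Turing machine, and the tape is recorded by which member of certain pairs is present.

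The construction also limits the search for a general allocation rule.

**Corollary 1.** *Fix $\delta>0$. No polynomial-time algorithm has the following property. Given a Gaussian newsvendor game with load at most $1/2+\delta$ that has a PMAS, a coalition $S$, and a player $i\in S$, it returns a number within 1 of $l_{i,S}$ for some PMAS $l$.*

When the core of a game is empty, at most $n$ coalitions besides $N$ suffice to show it (Shapley 1967). No comparable bound holds for population monotonicity.

**Corollary 2.** *There is a constant $\kappa>0$ such that, for every $\delta>0$ and infinitely many $n$, some $n$-player Gaussian newsvendor game with load at most $1/2+\delta$ has both of the following properties.*

- *The game has no PMAS.*
- *For every family of at most $2^{n^\kappa}$ coalitions, conditions (1) and (2) restricted to that family can be satisfied.*

For general games with rational costs, the classification is exact.

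**Corollary 3.** *For cooperative games whose rational characteristic function is given by a Boolean circuit, deciding whether a PMAS exists is EXPTIME-complete.*

## 6. Open Problems and Future Challenges

For normal demands, a load of 1/2 separates games that a single formula handles from a class that admits no efficient test. Three questions remain.

**Approximate Budget Balance.** A subsidy removes the difficulty near the threshold. Suppose the load is $r\in[1/2,1)$. Multiplying the diagonal of $\Sigma$ by $2r$ brings the load to 1/2. Since $Q(S)\ge(1-r)\sum_{i\in S}\sigma_{ii}$, it raises each $Q(S)$ by a factor of at most $r/(1-r)$. Rescaling the scheme of Proposition 1 gives monotonic shares whose total lies between $\sqrt{(1-r)/r}\,c(S)$ and $c(S)$. We do not know the best recoverable fraction as a function of $r$.

**An Exact Classification.** For Gaussian games we prove hardness, but not membership in EXPTIME. Conditions (1) and (2) form a linear program of exponential size whose data are square roots. Solving it exactly involves comparing sums of square roots, for which no polynomial-time method is known.

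**Other Tractable Structures.** A small load is sufficient but not necessary, as permutation symmetric games show. It would be useful to know whether existence can be tested efficiently when demands are driven by a fixed number of common factors.

## Appendix A

### Proof of Proposition 1

Write $w(S)=\sum_{i\in S}w_i$ and $\sigma_{ij}^-=(-\sigma_{ij})^+$. The load condition gives $\sigma_{ii}-\sum_{j\ne i}\sigma_{ij}^-\ge w_i$, so $Q(S)\ge w(S)$. For nonempty $S$ and $j\notin S$, we have $Q(S\cup\{j\})\le Q(S)+2w_j$. Hence
$$\frac{Q(S\cup\{j\})}{Q(S)}\le1+\frac{2w_j}{w(S)}\le\left(\frac{w(S\cup\{j\})}{w(S)}\right)^2.$$
Thus $c(S)/w(S)$ does not increase as $S$ grows, which gives (2). Condition (1) is immediate. □

### Proof of Proposition 2

A failure is witnessed by a coalition $S$, a member $i$, and an entrant $j$. The two shares in (3) can be compared by checking signs and squaring. The problem is therefore in coNP.

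For hardness, we use the NP-complete problem of deciding whether a graph on $\nu$ vertices has an independent set of size $k\le\nu$ (Karp 1972). We may assume that $\nu$ is large, and $o(1)$ refers to $\nu\to\infty$. Let $\lambda=\nu^{-5}$ and $\theta=\nu^{-7}$. The players are 1, 2, 3, and the vertices $v$. Set
$$\sigma_{11}=\sigma_{22}=1,\qquad\sigma_{12}=\tfrac14,\qquad\sigma_{33}=\tfrac53-\theta\left(k-\tfrac12\right),$$
$$\sigma_{vv}=122\lambda+\theta,\qquad\sigma_{1v}=\sigma_{2v}=27\lambda.$$
Adjacent vertices have covariance $-\theta$, and all other covariances vanish. Since $\nu\theta=o(\lambda)$, the load is $54/122+o(1)<1/2$. In particular, $\Sigma$ is positive definite.

For $i\in S$ and $j\notin S$, put
$$u=\frac{\sigma_{ij}}{\sum_{j'\in S}\sigma_{ij'}},\qquad\Delta=Q(S\cup\{j\})-Q(S).$$
The load bound makes every numerator in (3) positive and gives $\Delta\ge0$. Therefore $u>-1$, and the entry of $j$ does not hurt $i$ if and only if
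$$(2u+u^2)\,Q(S)\le\Delta.\tag{A.1}$$
This holds whenever $\sigma_{ij}\le0$. By the symmetry of players 1 and 2, the remaining pairs $(i,j)$ are $(v,1)$, $(1,v)$, and $(1,2)$. Table A.1 shows that (A.1) holds for the first two.

**Table A.1.** Terms of (A.1), up to factors $1+o(1)$

| $(i,j)$ | $2\in S$? | Bound on $u$ | Bound on $Q(S)$ | Bound on left side | $\Delta$ |
|---|---|---|---|---|---|
| $(v,1)$ | No | $1/4$ | $5/3$ | $15/16$ | $1$ |
| $(v,1)$ | Yes | $1/5$ | $8/3$ | $88/75$ | $3/2$ |
| $(1,v)$ | No | $27\lambda$ | $8/3$ | $144\lambda$ | $176\lambda$ |
| $(1,v)$ | Yes | $108\lambda/5$ | $25/6$ | $180\lambda$ | $230\lambda$ |

Now let $(i,j)=(1,2)$. If $3\notin S$, the two sides of (A.1) are $9/16+o(1)$ and $3/2+o(1)$, so it holds. Otherwise $S=\{1,3\}\cup U$ for a vertex set $U$. Let $e(U)$ count the edges inside $U$, and put
$$y=\lambda|U|,\qquad H(U)=|U|-2e(U)-k+\tfrac12.$$
Then
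$$2u+u^2=\tfrac9{16}-\tfrac{135}8y+O(y^2),\qquad Q(S)=\tfrac83+176y+\theta H(U),\qquad\Delta=\tfrac32+54y.$$
The constant terms and the terms linear in $y$ cancel, leaving
$$(2u+u^2)Q(S)-\Delta=\left(\tfrac9{16}+o(1)\right)\theta H(U)+O(y^2).$$
Since $y^2\le\nu^{-8}=o(\theta)$ and $|H(U)|\ge1/2$, inequality (A.1) fails exactly when $H(U)>0$.

The maximum of $|U|-2e(U)$ is the size of a largest independent set, because deleting one endpoint of each edge makes $U$ independent. So the dual-based scheme is a PMAS if and only if there is no independent set of size $k$. □

### Proof of Proposition 3

We pass from a machine to a covering system, then to a system of inequalities on a cube, and finally to a game. For a binary vector $z$, let $z^k$ denote $z$ with coordinate $k$ flipped.

#### Step 1. Covering systems

A *covering system* consists of a tape length $m\ge1$, a finite set $I$ of *items*, integers $g\le|I|$ and $L_1,\dots,L_m\in[0,g]$, and a list of *clauses*. A clause is a set of items and *tape literals* $[s_i=v]$, where $v\in\{0,1\}$.

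A solution assigns a vector $x(s)\in[0,1]^I$ to every *tape* $s\in\{0,1\}^m$, subject to three conditions.

- **(C1)** $\sum_{\alpha\in I}x_\alpha(s)=g$.
- **(C2)** If no tape literal of a clause is true at $s$, then $x(s)$ sums to at least 1 over the items of that clause.
- **(C3)** $\sum_{\alpha\in I}\left(x_\alpha(s)-x_\alpha(s^i)\right)^+\le L_i$ for every $i$.

**Lemma 1.** *Let $\mathcal L$ be a language in EXPTIME. From a word $\omega$, one can construct in polynomial time a solvable covering system, a tape $s^\circ$, and an item $\alpha^\circ$ with the following property. In every solution, $x_{\alpha^\circ}(s^\circ)$ equals 1 if $\omega\in\mathcal L$ and 0 otherwise.*

**Proof of Lemma 1.** EXPTIME is the class of languages accepted by alternating Turing machines in polynomial space (Chandra et al. 1981). Add a clock, encode the tape in binary, and store the head position in the state. This gives a machine with polynomially many states and $m$ tape cells, with $m$ polynomial in $|\omega|$. All computation paths from its initial configuration $(u^\circ,s^\circ)$ halt.

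We may assume that each state is accepting, rejecting, branching, or scanning. A branching state is the OR or the AND of two successor states and leaves the tape unchanged. A scanning state reads a cell $i$ and, depending on the bit $v$ found there, writes a bit $v'$ and moves to a state $u'$.

Let $F_u(s)\in\{0,1\}$ indicate whether configuration $(u,s)$ has a finite accepting computation tree. Let $F_{u,i,v}(s)$ be the value of $F_u$ after cell $i$ is set to $v$. It does not depend on $s_i$. At every tape these *machine variables* satisfy the following relations:

- $F_u=1$ for accepting states, and $F_u=0$ for rejecting states;
- $F_u=F_{u'}\vee F_{u''}$ or $F_u=F_{u'}\wedge F_{u''}$ for branching states;
- if $s_i=v$, then $F_u=F_{u',i,v'}$, for each scanning transition;
- if $s_i=v$, then $F_{u,i,v}=F_u$, for all $u,i,v$.

For $0\le i,j\le m$, let the *parity variable* $P_{i,j}(s)$ be the sum modulo 2 of the bits $s_\ell$ with $\ell\le j$ and $\ell\ne i$. Its relations are $P_{i,0}=0$ and the recursion giving $P_{i,j}$ from $P_{i,j-1}$ and $s_j$. Every relation involves at most three variables and tape bits. Write it as one disjunctive clause for each assignment that violates it.

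Each parity variable $P$ receives a *group* of two items $(P,0)$ and $(P,1)$. Each machine variable $F$ receives a group of four items $(F,v,\pi)$, with $v,\pi\in\{0,1\}$. Every group has a *key*, which is a parity variable. The key of $P$ is $P$ itself, the key of $F_u$ is $P_{0,m}$, and the key of $F_{u,i,v}$ is $P_{i,m}$.

In the clauses, replace the literal "$P=v$" by the item $(P,v)$. Replace "$F=v$" by the two items $(F,v,0)$ and $(F,v,1)$. Add each group as a clause. For each machine variable $F$ with key $P$, and each $\pi\in\{0,1\}$, also add the clause
$$\{(F,0,\pi),\ (F,1,\pi),\ (P,1-\pi)\}.\tag{A.2}$$
Let $g$ be the number of groups, and let $L_i$ be the number of groups whose key involves $s_i$.

To obtain a solution, put one unit on $(P,P(s))$ for every parity variable $P$. Put one unit on $(F,F(s),P(s))$ for every machine variable $F$ with key $P$. Conditions (C1) and (C2) hold. If the key of a group does not involve $s_i$, then neither does its variable. Flipping $s_i$ therefore moves exactly $L_i$ units, which gives (C3).

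Now take any solution. By (C1) and the group clauses, every group has total exactly 1. If the right-hand variables of a relation each have their whole unit on one value, the clauses force the left-hand variable to put its whole unit on the implied value. By induction on $j$, every parity group has its unit on the true value. By (A.2), the unit of every machine group lies on the two items whose last index is the value of its key.

Consequently, each group whose key involves $s_i$ contributes exactly 1 to the sum in (C3). These groups exhaust $L_i$, so no other group changes when $s_i$ is flipped. In particular, the masses in the group of $F_{u,i,v}$ do not depend on $s_i$.

We finish by induction on the length of the longest computation path from a configuration $(u,s)$ all of whose paths halt. The claim is that the group of $F_u$ has its whole unit on the value $F_u(s)$. For halting and branching states, this follows from the relations. For a scanning state with successor $(u',s')$, the correct value passes from $F_{u'}$ to $F_{u',i,v'}$ at $s'$. It is the same at $s$, where it passes to $F_u$.

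The item $\alpha^\circ=(F_{u^\circ},1,P_{0,m}(s^\circ))$ has the required property. □

The *acceptance clause* consists of $\alpha^\circ$ and the literals $[s_i=1-s_i^\circ]$ for all $i$. Once it is added, the system is solvable if and only if $\omega\in\mathcal L$.

#### Step 2. Cube systems

A *cube system* has a total $V$ and a *budget* $b_k(z)=b_k(z^k)$ on every edge of $\{0,1\}^M$. A solution assigns to each vertex $z$ a vector $e(z)\in\mathbb R^M$ whose entries sum to $V$, such that every edge satisfies
$$\sum_{j\ne k}\min\{e_j(z),e_j(z^k)\}\ge V-b_k(z).\tag{A.3}$$
Because the entries sum to $V$, this is equivalent to
$$e_k(z)+\sum_{j\ne k}\left(e_j(z)-e_j(z^k)\right)^+\le b_k(z).\tag{A.4}$$
Since (A.3) is symmetric, (A.4) may be used or checked at either end of the edge.

A path is *tight* if it flips every coordinate exactly once and its budgets sum to $V$.

**Lemma 2.** *Every solution has the following properties along a tight path. At each vertex, the entries of the coordinates flipped so far sum to the budget spent so far. The entry of a coordinate does not increase before that coordinate is flipped, and does not decrease afterward.*

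**Proof of Lemma 2.** Consider a step from $z^k$ to $z$. The sum of the flipped entries changes by $e_k(z)$ plus the sum of $e_j(z)-e_j(z^k)$ over previously flipped $j$. By (A.4), this change is at most $b_k(z)$. The changes add up to $V$, and so do the budgets. Equality therefore holds at every step. Comparing with (A.4), no previously flipped entry decreases and no unflipped entry increases. □

We now build a cube system from a covering system. Let the set $J$ of *goods* consist of $I$ and the $2m$ tape literals. Let $R(s)\subset J$ be the set of the $m$ literals that are false at $s$, and put $V=g+2m$. Table A.2 defines *stages* $0,\dots,K$, including one stage for each clause.

**Table A.2.** Stage data

| Stage $t$ | $G_t\subseteq J$ | $d_t$ | $f_t$ |
|---|---|---|---|
| $0$ | $\emptyset$ | $m$ | $1$ |
| $1$ | all tape literals | $2m$ | $0$ |
| $2,\dots,K-1$ | the corresponding clause | $m+1$ | $V$ |
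| $K$ | $J$ | $V$ | $0$ |

The cube has one coordinate for each good, tape coordinates $s_1,\dots,s_m$, *counter* coordinates $y_1,\dots,y_K$, and two *switches* $a_1,a_2$. Thus $M=|J|+m+K+2$, and $V\le M$. By repeating a clause, we can make $M$ exceed any required constant.

Write $a=a_1+a_2$. A vertex is *regular at stage $t$* if $a\le1$ and its counter consists of $t$ ones followed by zeros. A regular vertex is *open* if $a=0$ and *closed* if $a=1$.

Set
$$\varepsilon=M^{-12},\qquad C=M+1+\frac{\varepsilon V}{M},\qquad\psi(u)=u-\frac{\varepsilon u^2}{2C}.$$
The function $\psi$ is increasing for $u\le C/\varepsilon$ and is close to the identity on the range we use. Its only purpose is to compensate exactly for the square root in Step 3.

For numbers $u_0,\dots,u_K$, write $\langle u_t\rangle=u_0+\sum_{t=1}^K(u_t-u_{t-1})y_t$. This affine function equals $u_t$ at stage $t$. Define
$$\begin{aligned}
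W_\alpha&=\psi(1)\left(1-a+\langle 1_{\{\alpha\in G_t\}}\rangle+1_{\{\alpha\in R(s)\}}\right),&&\alpha\in J,\\
W_{s_i}&=\psi(L_i)(1-a)+\langle\psi(f_t)\rangle,&&1\le i\le m,\\
W_{a_j}&=\langle\psi(V-d_t)\rangle+M^3a_{3-j},&&j=1,2,\\
W_{y_t}&=M^3\Big(a+\sum_{t'<t}(1-y_{t'})+\sum_{t'>t}y_{t'}\Big),&&1\le t\le K.
\end{aligned}$$
Each $W_k$ is affine in $z$, does not involve $z_k$, and has coefficients of total absolute value $O(M^4)$.

Define $b_k(z)=\psi^{-1}(W_k(z))$, using the increasing branch of $\psi$. Then $b_k\ge W_k$ and $|b_k|\le2|W_k|$. The following properties can be read from the formulas. The first three concern edges whose two ends are regular at stage $t$.

- **(B1)** For a good $\alpha$, consider the integer $1-a+1_{\{\alpha\in G_t\}}+1_{\{\alpha\in R(s)\}}$. The budget equals this integer when it is 0 or 1, and is at least 1 otherwise.
- **(B2)** For a tape coordinate $s_i$, the budget is $f_t$ at closed vertices. At open vertices it is at least $L_i$, with equality at stage 1.
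- **(B3)** For a switch, the budget is $V-d_t$.
- **(B4)** A counter edge between open vertices has budget 0. Every other counter edge has budget at least $M^3$, as does every edge between a regular and an irregular vertex.
- **(B5)** Every budget is at least $-M^2$.

Let $\beta_t(s)$ be the open vertex at stage $t$ with tape $s$ and all goods coordinates equal to 0. Let $\gamma_t(s)$ be the same vertex with $a_1=1$.

**Lemma 3.** *(i) If $e$ solves the cube system, then $x_\alpha(s)=e_\alpha(\beta_1(s))$, $\alpha\in I$, solves the covering system.*

*(ii) If the covering system is solvable, then the cube system has a solution with entries in $[-M^2,M^3]$.*

**Proof of Lemma 3(i).** Fix $s$, let $\bar s$ be its complement, and write $\beta_t=\beta_t(s)$. For each $j\in\{1,2\}$ we use two tight paths. Both start at stage 0, with $a_j=1$, $a_{3-j}=0$, and all goods coordinates equal to 1.

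*Path I* starts with tape $\bar s$ and proceeds as follows.

1. Flip the goods outside $R(\bar s)$, each at budget 0.
2. Flip the tape coordinates, each at budget 1.
3. Flip the remaining goods, each at budget 0, since they are not in $R(s)$.
4. Turn off $a_j$, at budget $V-m$, arriving at $\beta_0$.
5. Advance the counter through $\beta_1,\dots,\beta_K$, and turn on $a_{3-j}$. These moves have budget 0.

*Path II* starts with tape $s$. It flips all goods, at total budget $m$, and then performs moves 4 and 5. It ends by flipping the tape coordinates, each at budget 0.

We apply Lemma 2 to these paths.

*Switches.* At $\beta_K$, Path I has spent $V$, and only $a_{3-j}$ is unflipped. Its entry is therefore 0. This holds for both $j$. Along $\beta_0,\dots,\beta_K$, each switch entry is nondecreasing for one choice of $j$ and nonincreasing for the other. Hence both switch entries vanish at every $\beta_t$.

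*Tape.* Order Path II so that $s_i$ is flipped last. Just before that flip, its entry is 0. Hence $e_{s_i}(\beta_t)\ge0$ for every $t$.

*Goods.* At $\beta_0$, Path II has spent $V$ and has flipped only the goods and one switch. Thus $\sum_{\alpha\in J}e_\alpha(\beta_0)=V$. Flipping $\alpha$ first shows that $e_\alpha(\beta_0)\ge0$. Path II with $j=2$ gives
$$e_\alpha(\beta_0)\le\dots\le e_\alpha(\beta_K)\le e_\alpha(\gamma_K(s))\le e_\alpha(\gamma_K(\bar s)).\tag{A.5}$$
Each good lies outside $R(s)$ or outside $R(\bar s)$. By (B1) and (A.4), one of the last two terms of (A.5) is at most 1. So $0\le e_\alpha(\beta_t)\le1$.

Next, if $\alpha\notin G_t\cup R(s)$, then (B1) and (A.4) give $e_\alpha(\gamma_t(s))\le0$. Apply (A.4) at $\beta_t$ to the switch $a_1$, whose entry is 0. This yields
$$\sum_{\alpha\in J\setminus(G_t\cup R(s))}e_\alpha(\beta_t)\le V-d_t.\tag{A.6}$$

For $t=1$, inequality (A.6) says that the entries of the items sum to at most $g$. The $2m$ literals have entries at most 1. By (A.5), the entries of all goods sum to at least $V=g+2m$. Hence (C1) holds, and every literal has entry 1 at $\beta_1$.

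Suppose the clause $G_t$ has no true literal. Then the sum in (A.6) runs over the $m$ true literals and the items outside the clause. By (A.5),
$$m+g-\sum_{\alpha\in G_t\cap I}x_\alpha(s)\le V-(m+1)=m+g-1,$$
which is (C2).

Finally, apply (A.4) at $\beta_1$ to the coordinate $s_i$. Its entry is nonnegative and its budget is $L_i$, so (C3) follows. □

**Proof of Lemma 3(ii).** Extend $x(s)$ to $J$ by giving every literal the value 1. At an open vertex with tape $s$, let $e$ equal $x(s)$ on the goods and 0 elsewhere.

For $t<K$, choose a vector $\xi^t(s)$ supported on $G_t\cup R(s)$, with total $d_t$ and $0\le\xi^t(s)\le x(s)$. At stage 0 this is the indicator of $R(s)$, and at stage 1 it is the indicator of all literals. At a clause stage such a vector exists, because $R(s)$ supplies $m$ units, and either a true literal or (C2) supplies one more. Let $\xi^K(s)$ equal 1 on all goods.

At a closed vertex at stage $t$ with tape $s$, let $e$ equal $\xi^t(s)$ on the goods. Give the switch that is on the entry $V-\sum_\alpha\xi^t_\alpha(s)$, and set all other entries to 0.

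At every irregular vertex, let $e$ equal $V+(M-1)M^2$ on coordinate $y_1$ and $-M^2$ elsewhere.

All entries lie in $[-M^2,M^3]$. The left side of (A.3) is thus at least $-(M-1)M^2\ge V-M^3$, so every edge with budget at least $M^3$ is satisfied. On a non-counter edge between two irregular vertices, the left side of (A.4) is $-M^2$, and (B5) applies. By (B4), four kinds of edges between regular vertices remain.

- *Counter edges between open vertices.* The two vectors agree, and the flipped entry is 0.
- *Goods edges.* The two vectors agree. The flipped entry is at most 1, and it is 0 whenever the integer in (B1) is 0.
- *Tape edges.* The flipped entry is 0, and only the goods entries change. Their total decrease is at most $L_i$ at open vertices, by (C3). At closed vertices it is 1 at stage 0, is 0 at stages 1 and $K$, and is at most $m+1\le V$ at clause stages.
- *Switch edges.* At the open end the flipped entry is 0. The total decrease toward the closed end is $\sum_\alpha(x_\alpha(s)-\xi^t_\alpha(s))^+=V-d_t$.

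In each case (A.4) holds. □

#### Step 3. The Gaussian game

There are $n=2M$ players $(k,v)$, one for each coordinate $k$ and each $v\in\{0,1\}$. The *vertex* and *edge* coalitions are
$$A(z)=\{(k,z_k):1\le k\le M\},\qquad B_k(z)=A(z)\cup A(z^k).$$
For a coalition $S$, let $\chi_{k,v}$ indicate whether $(k,v)\in S$. Let $D(S)$ count the coordinates with both players in $S$. Put
$$Q_0(S)=M|S|+(M+1)D(S).$$
Up to scale, this is the variance in Example 2 at $\rho=(M+1)/(2M)$.

Consider the affine function $C^2-(M+1)^2-2C\varepsilon W_k(z)$. Turn it into a homogeneous linear form $U_k(\chi)$ by replacing each $z_j$ with $\chi_{j,1}$, and multiplying the constant term by $\chi_{j,0}+\chi_{j,1}$ for one fixed $j\ne k$. Define
$$Q(S)=Q_0(S)+\sum_{k=1}^M(\chi_{k,0}+\chi_{k,1}-1)\,U_k(\chi).$$

This is a multilinear polynomial of degree two with no constant term. It therefore equals $\sum_{i,j\in S}\sigma_{ij}$ for a symmetric matrix $\Sigma$, which can be computed in polynomial time. The coefficients of $Q-Q_0$ have total absolute value $O(\varepsilon M^6)=O(M^{-6})$. Hence
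$$r(\Sigma)=\frac12+\frac1{2M}+O(M^{-7}).$$
For large $M$ the load is below $\min\{1,1/2+\delta\}$. The matrix is then strictly diagonally dominant with a positive diagonal, so it is positive definite.

On $A(z)$, every added term vanishes. On $B_k(z)$, only the $k$th term survives, and
$$Q(B_k(z))=C^2-2C\varepsilon\,\psi(b_k(z))=(C-\varepsilon b_k(z))^2.$$
Thus, exactly,
$$c(A(z))=M,\qquad c(B_k(z))=C-\varepsilon b_k(z).\tag{A.7}$$

Parametrize the shares in vertex coalitions by
$$l_{(j,z_j),A(z)}=1+\varepsilon\left(V/M-e_j(z)\right).\tag{A.8}$$
They sum to $c(A(z))$ if and only if the entries of $e(z)$ sum to $V$.

**Lemma 4.** *For sufficiently large $M$, every PMAS gives a solution of the cube system through (A.8). Conversely, every solution with entries in $[-M^2,M^3]$ extends to a PMAS.*

**Proof of Lemma 4.** Define the *cap* of a member of $B_k(z)$ as its smallest share among those of $A(z)$ and $A(z^k)$ that contain it. The caps sum to $2M$ minus the sum of the larger shares of the $M-1$ common players. By (A.8), this equals
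$$C-\varepsilon\Big(V-\sum_{j\ne k}\min\{e_j(z),e_j(z^k)\}\Big).$$
By (A.7), the caps cover $c(B_k(z))$ if and only if (A.3) holds. Under a PMAS nobody pays more than their cap, which proves the first assertion.

For the converse, use (A.8) in vertex coalitions. In an edge coalition, charge the caps and refund any surplus equally. In every other coalition, divide the cost equally. Then (1) holds, and (2) holds for each pair $A(z)\subset B_k(z)$.

Let $\mu(S)=\sqrt{Q_0(S)}/|S|$, which equals 1 on vertex and edge coalitions. The bounds on $Q-Q_0$, $e$, and $b_k$ show that, uniformly in $i$ and $S$,
$$l_{i,S}=\mu(S)+O(M^{-6}).\tag{A.9}$$

Let $|S|=\nu\ge1$, let $S'$ arise from $S$ by adding one player, and consider the integer
$$\nu^2(\nu+1)^2\left(\mu(S)^2-\mu(S')^2\right)=(2\nu+1)Q_0(S)-\nu^2\left(Q_0(S')-Q_0(S)\right).\tag{A.10}$$
If the entrant's partner is absent, then $Q_0$ rises by $M$, and (A.10) is positive. If the partner is present, then $Q_0$ rises by $2M+1$, and (A.10) equals
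$$\nu(M-\nu)+(M+1)(2\nu+1)D(S).$$
Because $\nu\le M+D(S)$, this is nonnegative. It vanishes only when $D(S)=0$ and $\nu=M$, that is, when $S$ is a vertex coalition.

Thus $\mu$ never increases as a coalition grows, and in particular $\mu\le\sqrt M$. When (A.10) is positive it is at least 1, so $\mu(S)-\mu(S')\ge1/(32M^5)$. For any nonempty $S\subsetneq T$ other than a pair $A(z)\subset B_k(z)$, a chain of single additions from $S$ to $T$ contains such a step. For large $M$, this gap exceeds the errors in (A.9). Hence (2) holds for all pairs. □

Apply Steps 2 and 3 to the system of Lemma 1 with the acceptance clause. By Lemmas 3 and 4, the resulting game has a PMAS if and only if $\omega\in\mathcal L$.

Finally, $2M^{26}\Sigma$ has integer entries of size $O(M^{27})$. Scaling $\Sigma$ changes neither the load nor the existence of a PMAS. This completes the proof of Proposition 3. □

### Proof of Corollary 1

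Carry out the construction without the acceptance clause. The covering system is solvable, so the game has a PMAS. By Lemmas 1, 3(i), and 4, every PMAS charges player $(\alpha^\circ,0)$ in coalition $A(\beta_1(s^\circ))$ exactly
$$1+\varepsilon V/M-\varepsilon\,1_{\{\omega\in\mathcal L\}}.$$
After $\Sigma$ is multiplied by $2M^{26}$, the two possible charges differ by $\sqrt2M>2$. The proposed algorithm would thus decide every language in EXPTIME in polynomial time, contrary to the time hierarchy theorem. □

### Proof of Corollary 2

Apply the construction, with the acceptance clause, to a deterministic machine with $O(m)$ states that counts through all $2^m$ tapes and then rejects. The game has no PMAS. Its number of players is bounded by a fixed polynomial in $m$, and its load is at most $1/2+\delta$ for large $m$.

Take a family of fewer than $2^{m-1}$ coalitions. A vertex coalition involves one tape, and an edge coalition involves at most two. So some tape $s^*$ is involved in no vertex or edge coalition of the family.

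Redefine $F_u(s)$ to indicate whether the run from $(u,s)$ ever has tape $s^*$, and redefine $F_{u,i,v}$ accordingly. Then $F_{u^\circ}(s^\circ)=1$, and all relations in Lemma 1 hold at every tape other than $s^*$. The associated vectors $x(s)$ satisfy (C1) and (C3) everywhere. They satisfy (C2), including the acceptance clause, for all $s\ne s^*$.

The construction in Lemma 3(ii) uses only $x(s)$ at a vertex with tape $s$. It therefore gives vectors at all vertices with tape other than $s^*$, and these satisfy every edge between such vertices. The construction in Lemma 4 then gives shares satisfying (1) and (2) on all coalitions except the vertex and edge coalitions that involve $s^*$. This covers the given family.

Since $n$ is polynomial in $m$, we have $2^{n^\kappa}<2^{m-1}$ for a suitable $\kappa>0$ and all large $m$. □

### Proof of Corollary 3

Conditions (1) and (2) form a rational linear program of exponential size, which can be written down and solved in exponential time.

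For hardness, repeat Step 2 with $\psi(u)=u$. Properties (B1)–(B5) still hold. Define $c$ by (A.7) on vertex and edge coalitions, and by $c(S)=Q_0(S)/|S|$ on all other nonempty coalitions. These costs are rational and computable by a circuit of polynomial size. The proof of Lemma 4 applies with $\mu^2$ in place of $\mu$, since (A.10) makes every positive gap in $\mu^2$ at least $(2M)^{-4}$. □
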